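# Exact conditions for sample-based nonlinear detectability, and universal sampling schemes for analytic systems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based incremental input/output-to-state stability (i-IOSS) describes the detectability of a discrete-time system whose output is measured only at some instants. For sampling schemes with bounded gaps, we prove that it is equivalent to its time-discounted version, with no assumption on the system. This answers a question of Krauss, Lopez and Müller. For $\mathcal K$-continuous outputs, we relax their sufficient condition to one that is also necessary. We then consider real-analytic systems on compact sets. Here an irregular scheme destroys detectability only if some periodic scheme that covers arbitrarily long stretches of it does. Consequently, a scheme preserves the detectability of all such systems if and only if it visits every residue class with bounded gaps, which is possible at arbitrarily low sampling rates. The results on analytic systems hold for exponential i-IOSS with small disturbances, and for general i-IOSS when the bound uses the size of the disturbances instead of their difference. Counterexamples show that neither these restrictions nor analyticity can be dropped.

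## I. Introduction

State estimators often have to work with few measurements, for instance when each one requires a laboratory analysis or a transmission over a shared network. One then needs to know which measurement schedules leave enough information to recover the state.

For linear systems, observability under irregular sampling is treated in [2] in continuous time and in [3] in discrete time. For data losses generated by an automaton, Jungers, Kundu and Heemels [4] use the Skolem–Mahler–Lech theorem to reduce linear observability to periodic loss patterns. Sampling times that serve whole classes of linear operators are studied in [5].

For nonlinear systems, the usual detectability notion is incremental input/output-to-state stability (i-IOSS) [6]. With complete measurements it is equivalent to a time-discounted version [7], [8], which yields robustly stable optimization-based estimators [9]. Krauss, Lopez and Müller [1] introduced sample-based forms of both properties, and later used an exponential form for moving horizon estimation [10]. Their main result [1, Thms. 1 and 3] states that an i-IOSS system with $\mathcal K$-continuous output has both sample-based properties if, after a fixed time, its output differences are bounded by the earlier sampled output differences and disturbance differences. This condition is not necessary. A partial converse, and the equivalence of the two properties, are obtained under an additional uniformity assumption [1, Thms. 2 and 4]. Two questions are left open in [1]: whether the equivalence holds without that assumption, and which sampling schemes satisfy the condition for specific classes of nonlinear systems.

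This paper settles the first question, and answers the second for analytic systems in the sense described below.

1. The two sample-based properties are always equivalent. For $\mathcal K$-continuous outputs, they are characterized by a relaxation of the condition in [1] (Theorem 1).
2. For analytic systems on compact sets, detectability under any scheme with bounded gaps reduces exactly to detectability under certain periodic schemes (Theorem 2). This is a nonlinear counterpart of the reduction in [4].
3. For the same class, the trajectory condition of [1] can be replaced by an arithmetic condition on the sampling instants alone. This condition characterizes the schemes that work for every system in the class (Theorem 3). It holds for the instants $\lfloor k\theta\rfloor$ with any irrational $\theta>1$.

Items 2 and 3 concern either exponential i-IOSS with small disturbances, or a weak form of i-IOSS that allows disturbances in any compact set containing zero and still suffices for robust estimation. Proposition 1 shows that these restrictions are needed. The main tool is a version of a theorem of Bell, Ghioca and Tucker [11] on return times in Noetherian spaces.

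Section II fixes the setting. Section III treats general systems and Section IV analytic ones. Section V gives an example, and Section VI concludes.

## II. Preliminaries and Setup

We write $\mathbb I$ for the integers, with subsets $\mathbb I_{\ge0}$, $\mathbb I_{\le0}$ and so on. Time intervals consist of integers. We set $a\oplus b:=\max\{a,b\}$, and empty maxima and suprema are zero. The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

We use two elementary facts. A nondecreasing $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\phi(s)\to0$ as $s\to0$ is bounded by the $\mathcal K$-function $s+\int_1^2\phi(us)\,du$. Likewise, if $b(\cdot,k)$ has these properties for each $k$ and $b(s,\cdot)$ is nonincreasing with limit zero, then $b$ is bounded by the $\mathcal{KL}$-function $s2^{-k}+\int_1^2b(us,k)\,du$.

The system is
$$x(t+1)=f(x(t),w(t)),\qquad y(t)=h(x(t)).\tag{1}$$
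A *solution* on $[0,t]$ has all its states in a given set $\mathbb X\subseteq\mathbb R^n$ and all its disturbances in a given set $\mathbb W\subseteq\mathbb R^{n_w}$. These sets may be the whole spaces, as in [1], and $\mathbb X$ need not be invariant. For two solutions $(x_1,w_1)$ and $(x_2,w_2)$, the differences are denoted by $\Delta x$, $\Delta w$ and $\Delta y$.

**Definition 1 (Sampling set).** A sampling set is a nonempty family $K$ of subsets of $\mathbb I_{\ge0}$ with the following properties.

- (K1) There is $\delta\in\mathbb I_{\ge0}$ such that every $S\in K$ meets every interval $[a,a+\delta]$ with $a\ge0$.
- (K2) For all $S\in K$ and $s\in S$ there is $S'\in K$ with $S'+s\subseteq S$.

In [1], a bounded sequence of gaps $\delta_1,\delta_2,\dots$ generates the family of infinite sets $K_i=\{\delta_i,\delta_i+\delta_{i+1},\dots\}$. This family satisfies Definition 1: for $s=\delta_i+\dots+\delta_{i+j-1}\in K_i$, take $S'=K_{i+j}$.

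Given $S\in K$ and two solutions, let $\omega(\tau):=|\Delta w(\tau)|$ and
$$d(\tau):=\begin{cases}\omega(\tau)\oplus|\Delta y(\tau)|,&\tau\in S,\\ \omega(\tau),&\tau\notin S,\end{cases}\qquad \bar d(t):=\max_{0\le\tau<t}d(\tau).\tag{2}$$
Unless stated otherwise, each estimate below is required for all $S\in K$, all $t\ge0$ and all pairs of solutions on $[0,t]$.

**Definition 2 (Sample-based detectability, cf. [1], [10]).** System (1) is *sample-based i-IOSS* with respect to $K$ if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$,
$$|\Delta x(t)|\le\beta(|\Delta x(0)|,t)\oplus\gamma(\bar d(t)).\tag{3}$$
It is *sample-based time-discounted i-IOSS* if, for some $\beta\in\mathcal{KL}$,
$$|\Delta x(t)|\le\beta(|\Delta x(0)|,t)\oplus\max_{0\le\tau<t}\beta(d(\tau),t-\tau-1).\tag{4}$$
It is *sample-based exponentially i-IOSS* if (4) holds with $\beta(s,k)=cs\lambda^k$ for some $c\ge1$ and $\lambda\in(0,1)$.

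Using separate gains for disturbances and outputs, as in [1], gives the same properties. For $K=\{\mathbb I_{\ge0}\}$ they are the classical ones, and we omit "sample-based". By (K2) and time invariance, these estimates can be *restarted* at any $s\in S$, that is, applied on $[s,t]$ with only the values of $d$ on $[s,t)$.

**Definition 3 (Weak form, small disturbances).** A property holds *weakly* if it holds with $\omega(\tau):=|w_1(\tau)|+|w_2(\tau)|$ in (2). It holds *for small disturbances* if it holds, with $\omega=|\Delta w|$, after $\mathbb W$ is replaced by $\mathbb W_\varepsilon:=\{w\in\mathbb W:|w|\le\varepsilon\}$ for some $\varepsilon>0$.

For $\mathbb W=\{0\}$, both variants coincide with the original property.

## III. Sample-based i-IOSS for General Systems

The following assumption is made in all theorems of [1].

**Assumption 1.** There is $\alpha_h\in\mathcal K$ with $|h(x_1)-h(x_2)|\le\alpha_h(|x_1-x_2|)$ for all $x_1,x_2\in\mathbb X$.

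In our notation, the sufficient condition of [1, Thms. 1 and 3] asks for $\gamma_h\in\mathcal K$ and a time $t^*$ such that
$$|\Delta y(t)|\le\gamma_h(\bar d(t))\qquad\text{for }t\ge t^*.\tag{5}$$

### A. Construction of a time-discounted bound

Following Sontag and Wang [12], we separate stability from uniform attractivity. The next lemma extends the passage to discounted bounds in [7] to incomplete measurements. It holds for either choice of $\omega$.

**Lemma 1.** Suppose there are $\sigma,\gamma\in\mathcal K$ such that
$$|\Delta x(t)|\le\sigma\big(|\Delta x(0)|\oplus\bar d(t)\big),\tag{6}$$
and such that for all $r,\varepsilon>0$ there is $T$ with
$$|\Delta x(0)|\oplus\bar d(t)\le r,\quad t\ge T\quad\Longrightarrow\quad|\Delta x(t)|\le\varepsilon\oplus\gamma(\bar d(t)).\tag{7}$$
Then (4) holds for some $\beta\in\mathcal{KL}$. Moreover, (6) follows from (7) if, for some $\alpha\in\mathcal K$ with $\alpha(s)\ge s$, all pairs of solutions satisfy
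$$|\Delta x(\tau+1)|\le\alpha\big(|\Delta x(\tau)|\oplus\omega(\tau)\big).\tag{8}$$

*Proof.* We begin with the last statement. Let $\phi(s)$ be the supremum of $|\Delta x(t)|$ over all $S$, $t$ and pairs with $|\Delta x(0)|\oplus\bar d(t)\le s$. For $s\le r$, (7) and (8) give $\phi(s)\le\alpha^T(s)\oplus\varepsilon\oplus\gamma(s)$, where $\alpha^T$ is the $T$-th iterate. Since $r$ and $\varepsilon$ are arbitrary, $\phi$ is finite and tends to zero as $s\to0$. It is nondecreasing, so it is bounded by some $\sigma\in\mathcal K$.

For the first statement, replace both $\sigma$ and $\gamma$ by $\sigma\oplus\gamma$. For each $j\in\mathbb I$ there is $T_j\ge1$ such that
$$|\Delta x(0)|\le2^{j+1},\quad t\ge T_j\quad\Longrightarrow\quad|\Delta x(t)|\le2^j\oplus\gamma(\bar d(t)).\tag{9}$$
Indeed, use (7) if $\bar d(t)\le2^{j+1}$, and (6) otherwise. Put $N(i,j):=\sum_{l=i}^j(T_l+\delta)$ and
$$b(s,k):=\sup\{2^{i+1}:\ i,j\in\mathbb I,\ i\le j,\ 2^j<\gamma(s),\ k\le N(i,j)\}.$$
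This function is nondecreasing in $s$, nonincreasing in $k$, and at most $2\gamma(s)$. For fixed $s$ and $i_0$, only finitely many pairs $(i,j)$ satisfy $i_0\le i\le j$ and $2^j<\gamma(s)$. Hence $b(s,k)\to0$ as $k\to\infty$, and $b$ is bounded by a $\mathcal{KL}$-function. It remains to prove (4) with $b$ in place of $\beta$.

Fix $S$, $t$ and a pair with $\Delta x(t)\ne0$. Choose $i$ with $2^i<|\Delta x(t)|\le2^{i+1}$ and set $s_i:=t$. Suppose that, for some $j\ge i$, we have a time $s_j\in[0,t]$ with
$$|\Delta x(s_j)|>2^j,\qquad t-s_j\le N(i,j-1),$$
where $N(i,i-1)=0$. Let $s_{j+1}$ be the largest element of $\{0\}\cup(S\cap[0,s_j-T_j])$. By (K1), $s_j-s_{j+1}\le T_j+\delta$, so $t-s_{j+1}\le N(i,j)$. There are three cases.

1. Some $\tau\in[s_{j+1},s_j)$ has $\gamma(d(\tau))>2^j$. Then $b(d(\tau),t-\tau-1)\ge2^{i+1}$, and we are done.
2. There is no such $\tau$, and $s_{j+1}=0$. Then (6) at time $s_j$ gives $\gamma(|\Delta x(0)|)>2^j$. Thus $b(|\Delta x(0)|,t)\ge2^{i+1}$, and we are done.
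3. There is no such $\tau$, and $s_{j+1}>0$. Then $s_{j+1}\in S$ and $s_j-s_{j+1}\ge T_j$. Restarting (9) at $s_{j+1}$ shows that $|\Delta x(s_{j+1})|>2^{j+1}$, so the construction continues with $j+1$.

The times $s_j$ decrease strictly in the third case, so one of the first two eventually occurs. ∎

### B. Necessary and sufficient condition

**Theorem 1.** For every system (1) and every sampling set $K$, the following are equivalent.

- (a) The system is sample-based i-IOSS.
- (b) The system is sample-based time-discounted i-IOSS.

Under Assumption 1, they are also equivalent to the following.

- (c) The system is i-IOSS, and there is $\gamma_h\in\mathcal K$ such that for all $r,\varepsilon>0$ there is $t^*$ with
$$|\Delta x(0)|\oplus\bar d(t)\le r,\quad t\ge t^*\quad\Longrightarrow\quad|\Delta y(t)|\le\varepsilon\oplus\gamma_h(\bar d(t)).\tag{10}$$

The same holds when all properties are understood weakly.

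*Proof.* The bound (3) gives (7), and it gives (6) with $\sigma=\beta(\cdot,0)\oplus\gamma$. Hence (a) implies (b) by Lemma 1. Conversely, (4) gives (3) with $\gamma=\beta(\cdot,0)$.

Now let Assumption 1 hold. If (a) holds, the system is i-IOSS, because additional samples can only increase $\bar d$. Moreover, (10) holds with $\gamma_h=\alpha_h\circ\gamma$ and any $t^*$ such that $\alpha_h(\beta(r,t^*))\le\varepsilon$.

Finally, assume (c), and let $\beta_0,\gamma_0$ be the functions in the i-IOSS bound. That bound over one step, together with Assumption 1, gives (8). Given $r$ and $\varepsilon$, choose $\varepsilon'>0$ with $\gamma_0(\varepsilon')\le\varepsilon$, and let $t^*$ belong to $(r,\varepsilon')$ in (10). Suppose $t\ge t^*$ and $|\Delta x(0)|\oplus\bar d(t)\le r$. Then $|\Delta x(t^*)|\le\alpha^{t^*}(r)$, and (10) applies at every time in $[t^*,t)$. The i-IOSS bound on $[t^*,t]$ therefore yields
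$$|\Delta x(t)|\le\beta_0\big(\alpha^{t^*}(r),t-t^*\big)\oplus\varepsilon\oplus\gamma_0\big(\bar d(t)\oplus\gamma_h(\bar d(t))\big).$$
The first term is at most $\varepsilon$ for large $t$, and the gain in the last term does not depend on $r$ or $\varepsilon$. This proves (7), and Lemma 1 gives (b). ∎

Since (5) implies (10), Theorem 1 contains [1, Thms. 1 and 3]. The proof only restricts and shifts solutions, so it also applies to any shift-invariant class of disturbance sequences. It thus removes Assumptions 1 and 2 of [1] from [1, Thm. 4].

**Remark 1.** The extension is strict even for linear systems. Let
$$x(t+1)=\operatorname{diag}\big(2,\tfrac12,-\tfrac12,0\big)x(t),\qquad y=\begin{pmatrix}1&0&0&0\\0&1&-1&0\end{pmatrix}x,$$
with all gaps equal to $2$. The system is detectable, and $|\Delta y(t)|\le4\bar d(t)+2^{1-t}|\Delta x(0)|$ for $t\ge3$. Hence (c) holds. Multiples of $\Delta x(0)=(0,1,1,0)$ are invisible at the samples. They violate (5) and force $\beta(s,t)\ge2^{-t}s$ in (3). For $\Delta x(0)=(\eta,0,0,1)$ with $\eta>0$, the solutions diverge, but $|\Delta x(t)|\le\beta(|\Delta x(0)|,t)$ as long as $4^t\eta\le1$. So [1, Ass. 2], which requires this inequality to fail within a uniform time, does not hold for any such $\beta$.

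## IV. Sample-based i-IOSS for Analytic Systems

Conditions (5) and (10) involve all pairs of trajectories under the irregular scheme. We now show that, for analytic systems, only the arithmetic structure of the scheme matters.

**Assumption 2.** The sets $\mathbb X$ and $\mathbb W$ are compact, and $0\in\mathbb W$. There is an open set $U\supseteq\mathbb X$ such that $f$ is continuously differentiable near $U\times\mathbb W$, the maps $f_0:=f(\cdot,0)$ and $h$ are real analytic on $U$, and $f_0(U)\subseteq U$.

For polynomial systems one can take $U=\mathbb R^n$. For rational models that preserve the open positive orthant and have no poles there, one can take that orthant. By compactness, Assumption 2 gives a constant $L\ge1$ with
$$|\Delta x(\tau+1)|\le L\big(|\Delta x(\tau)|\oplus|\Delta w(\tau)|\big).\tag{11}$$
In particular, (8) holds for both choices of $\omega$.

A set $P\subseteq\mathbb I$ is *periodic* if $P+q=P$ for some $q\ge1$. If $P$ is nonempty, it defines the sampling set $K^P:=\{(P+a)\cap\mathbb I_{\ge0}:a\in\mathbb I\}$. The choice $P=\mathbb I$ corresponds to complete measurements.

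**Definition 4 (Envelope).** A periodic set $P$ is an *envelope* of $K$ if for every $N$ there are $S\in K$, $a\in\mathbb I$ and an interval $J\subset\mathbb I_{\ge0}$ of $N$ integers such that $S\cap J\subseteq P+a$.

The set $\mathbb I$ is always an envelope, and envelopes are nonempty by (K1).

### A. Zeros of analytic outputs

We use Frisch's theorem [13]: the ring of germs of real-analytic functions along a closed cube is Noetherian. A compact subset $Q$ of an open set $V$ is covered by finitely many closed cubes in $V$. Hence every family of analytic functions on $V$ has a finite subfamily with the same common zeros in $Q$. Finiteness arguments of this kind are classical in polynomial observability [14].

We say that subsets of $\mathbb I$ *converge* if their indicator functions converge pointwise. Every sequence of subsets has a convergent subsequence.

**Lemma 2.** Let $V\subseteq\mathbb R^{n_z}$ be open, let $Q\subset V$ be compact, and let $F:V\to V$ and $g:V\to\mathbb R$ be real analytic. For $k\ge1$, let $z_k:[-k,0]\to Q$ satisfy $z_k(\tau+1)=F(z_k(\tau))$, and let $S_k\in K$ and $t_k\ge k$. Suppose that the sets $\{\tau:g(z_k(\tau))=0\}$ converge to $Z$, and that the sets $(S_k-t_k)\cap\mathbb I_{<0}$ converge to a subset of $Z$. Then $K$ has an envelope $P$ with $P\cap\mathbb I_{\le0}\subseteq Z$.

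For a single backward orbit, $Z$ is a finite union of arithmetic progressions and a set of Banach density zero by [11, Thm. 1.7]. Related results are due to Favre, Gignac and Petsche; see [15], [16]. We also need sequences of finite orbit segments, so we give a full proof. It adapts the minimal-counterexample and descending-chain arguments of [11].

*Proof.* *Part one: closed sets of times.* Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb I_{>0}$. For analytic $u:V\to\mathbb R$, let
$$Z(u):=\big\{\tau\le0:\ \{k\ge1\oplus|\tau|:u(z_k(\tau))=0\}\in\mathcal U\big\},$$
and call these sets *closed*. Then $Z=Z(g)$, $Z(u^2+v^2)=Z(u)\cap Z(v)$, and
$$Z(u\circ F^j)\cap\mathbb I_{\le-j}=Z(u)-j\qquad(j\ge0).\tag{12}$$
Consider a chain $Z(u_1)\supseteq Z(u_2)\supseteq\cdots$. Choose $l$ such that every common zero of $u_1,\dots,u_l$ in $Q$ is a zero of all $u_i$. If $\tau\in Z(u_l)$, then $z_k(\tau)$ is such a common zero for a set of $k$ in $\mathcal U$, so $\tau\in Z(u_i)$ for all $i$. Thus descending chains stabilize, and every nonempty family of closed sets has a minimal member.

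*Part two: periodicity up to a null set.* A Banach limit gives a finitely additive probability measure $\mu$ on all subsets of $\mathbb I_{\le0}$ that vanishes on finite sets and satisfies $\mu(E-1)=\mu(E)$. Call $E\subseteq\mathbb I_{\le0}$ *regular* if there is a periodic set $P$, possibly empty, such that $(P\cap\mathbb I_{\le0})\setminus E$ is finite and $\mu(E\setminus P)=0$. Null sets are regular, and so are finite unions of regular sets.

We claim that all closed sets are regular. Otherwise, let $E=Z(u)$ be a minimal closed set that is not. Then $\mu(E)>0$, so the translates $E-j$, $j\ge0$, cannot have pairwise null intersections. Hence $\mu(E\cap(E-q))>0$ for some $q\ge1$. By (12), the closed set $E':=E\cap Z(u\circ F^q)$ has positive measure.

Suppose $E'=E$. Then $\tau\in E$ and $\tau\le-q$ imply $\tau+q\in E$. Each residue class modulo $q$ therefore either meets $E$ in a finite set or has all its nonpositive elements in $E$. This makes $E$ regular, a contradiction.

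So $E'\subsetneq E$, and $E'$ is regular. Its periodic set is nonempty, say with period $p$. Write $E'=Z(v)$ and $E_j:=Z(v\circ F^j)$ for $0\le j<p$. By (12), $\mu(E_j)=\mu(E')$, and the sets $E_j$ cover $\mathbb I_{\le0}$ up to a finite set. If every $E\cap E_j$ is a proper subset of $E$, then these sets are regular, and hence so is $E$. Otherwise $E\subseteq E_j$ for some $j$. Then $\mu(E)\le\mu(E')$, so $E\setminus E'$ is null and $E$ is again regular. This contradiction proves the claim.

*Part three: the envelope.* Let $P$, with period $q$, witness the regularity of $Z$. Suppose that the finite set $(P\cap\mathbb I_{\le0})\setminus Z$ is nonempty, and let $s$ be its least element. For $l\ge0$, let $H_l$ be the smallest closed set containing $\{s-iq:i\ge l\}$. By part one, these sets exist and $H_l=H_{l+1}$ for some $l$. By (12) and the choice of $s$, the closed set $Z(g\circ F^{lq})$ contains $s-iq$ for all $i\ge l+1$. It thus contains $H_{l+1}=H_l$, and in particular $s-lq$. Now (12) gives $s\in Z$, a contradiction. Hence $P\cap\mathbb I_{\le0}\subseteq Z$.

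The null set $Z\setminus P$ misses arbitrarily long intervals $J\subset\mathbb I_{<0}$, since otherwise finitely many of its translates would cover $\mathbb I_{\le0}$ up to a finite set. For such $J$ and large $k$, we have $J+t_k\subset\mathbb I_{\ge0}$ and $S_k\cap(J+t_k)\subseteq(Z\cap J)+t_k\subseteq P+t_k$. So $P$ is an envelope. ∎

### B. Reduction to periodic sampling

**Theorem 2.** Let Assumption 2 hold and let $K$ be a sampling set. Each of the following properties holds with respect to $K$ if and only if it holds with respect to $K^P$ for every envelope $P$ of $K$.

- (i) The system is weakly sample-based i-IOSS (equivalently, weakly sample-based time-discounted i-IOSS).
- (ii) The system is sample-based exponentially i-IOSS for small disturbances.

The gains, rates and disturbance bounds for $K^P$ may depend on $P$ arbitrarily.

*Proof.* Fix $M>\operatorname{diam}\mathbb X$.

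*Part one: necessity.* Let $P$ be an envelope with period $q$, let $S^0=(P+a)\cap\mathbb I_{\ge0}$, and let $t\ge\delta$. Choose $S\in K$, $a'\in\mathbb I$ and an interval $J\subset\mathbb I_{\ge0}$ of $t+q$ integers with $S\cap J\subseteq P+a'$. Among the first $q$ points of $J$, choose $b\equiv a'-a\pmod q$. Then $(S-b)\cap[0,t]\subseteq S^0$. By (K1) and (K2), there are $s\in[0,\delta]$ and $S'\in K$ with $S'+b+s\subseteq S$. Thus $(S'+s)\cap[0,t]\subseteq S^0$, and the bound for $K$ applies on $[s,t]$ with $d$ computed from $S^0$.

In case (i), this gives $|\Delta x(t)|\le\beta(M,t-\delta)\oplus\gamma(\bar d(t))$, and Lemma 1 applies to $K^P$. In case (ii), (11) gives $|\Delta x(\tau)|\le L^\delta(|\Delta x(0)|\oplus\bar d(\tau))$ for $\tau\le\delta$. Using this at $\tau=s$, and directly when $t<\delta$, we obtain the exponential bound for $K^P$ with constant $c(L/\lambda)^\delta$ and rate $\lambda$.

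*Part two: sufficiency in case (i).* Here $\omega=|w_1|+|w_2|$. We claim that for each $\varepsilon>0$ there are $T$ and $\eta>0$ such that
$$t\ge T,\quad\max_{t-T\le\tau<t}d(\tau)\le\eta\quad\Longrightarrow\quad|\Delta x(t)|\le\varepsilon.\tag{13}$$
Otherwise, for some $\varepsilon$ and each $k\ge1$, there are $S_k\in K$, $t_k\ge k$ and a pair of solutions violating (13) with $T=k$ and $\eta=1/k$. Shift time so that $t_k$ becomes $0$, and mark the shifted pair by a superscript $k$. Along a diagonal subsequence, $x_i^k(\tau)\to x_i(\tau)\in\mathbb X$ for $i=1,2$ and all $\tau\le0$, and $(S_k-t_k)\cap\mathbb I_{<0}$ converges to a set $\kappa$. The limits satisfy
$$x_i(\tau+1)=f_0(x_i(\tau)),\qquad|\Delta x(0)|\ge\varepsilon,\qquad\Delta y=0\text{ on }\kappa.$$
Apply Lemma 2 to the restrictions of $(x_1,x_2)$ to $[-k,0]$, with
$$V=U\times U,\quad F(x_1,x_2)=(f_0(x_1),f_0(x_2)),\quad g(x_1,x_2)=|h(x_1)-h(x_2)|^2.\tag{14}$$
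We obtain an envelope $P$ with $\Delta y=0$ on $P\cap\mathbb I_{\le0}$. The bound for $K^P$ on $[-N,0]$ then gives $\varepsilon\le\beta_P(M,N)$ for every $N$, which is impossible. This proves (13).

For $l\ge1$, let $T_l$ and $\eta_l$ belong to $\varepsilon=M2^{-l}$. We may take $T_l$ increasing and $\eta_l$ strictly decreasing to zero. Choose $\gamma\in\mathcal K$ with $\gamma(\eta_l)=M2^{1-l}$. If $t\ge T_l$ and $|\Delta x(t)|>M2^{-l}$, then $M2^{-j}<|\Delta x(t)|\le M2^{1-j}$ for some $j\in[1,l]$. By (13), $\bar d(t)>\eta_j$, and so $|\Delta x(t)|\le\gamma(\bar d(t))$. Hence (7) holds, and Lemma 1 gives (i).

*Part three: sufficiency in case (ii).* Now $\omega=|\Delta w|$. We claim that there is $k\ge1$ such that, for disturbances in $\mathbb W_{1/k}$ and $t\ge k$,
$$|\Delta x(t)|\le\frac12\max_{t-k\le\tau<t}|\Delta x(\tau)|\ \oplus\ k\max_{t-k\le\tau<t}d(\tau).\tag{15}$$
Otherwise, take a violating pair for each $k$, shift time, and extract $x_1$, $x_2$ and $\kappa$ as in part two. The limits again solve the disturbance-free system. Put $\rho_k:=|\Delta x^k(0)|>0$ and $v^k:=\Delta x^k/\rho_k$. The failure of (15) gives
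$$|v^k(0)|=1,\qquad|v^k(\tau)|\le2,\qquad d^k(\tau)\le\rho_k/k\qquad(-k\le\tau<0).$$
Along a further subsequence, $\rho_k\to\rho\ge0$ and $v^k(\tau)\to v(\tau)$ for all $\tau\le0$. The limits $e(\tau):=\lim_k\Delta y^k(\tau)/\rho_k$ exist, as the following two cases show.

If $\rho>0$, then $e=\Delta y/\rho$. Its zeros are those of $g$ along $(x_1,x_2)$, with the data (14).

If $\rho=0$, then $x_1=x_2=:x$. Since $f$ and $h$ are continuously differentiable, $w_i^k(\tau)\to0$ and $\Delta w^k(\tau)/\rho_k\to0$, we get
$$v(\tau+1)=Df_0(x(\tau))v(\tau),\qquad e(\tau)=Dh(x(\tau))v(\tau).$$
The zeros of $e$ are now those of $g$ along $(x,v)$, where
$$V=U\times\mathbb R^n,\quad F(x,v)=(f_0(x),Df_0(x)v),\quad g(x,v)=|Dh(x)v|^2.$$
This orbit stays in the compact set $\mathbb X\times\{|v|\le2\}$.

In both cases $e=0$ on $\kappa$, so Lemma 2 gives an envelope $P$ with $e=0$ on $P\cap\mathbb I_{\le0}$. Fix $N$. For large $k$, the exponential bound for $K^P$ applies to the $k$-th pair on $[-N,0]$, because its disturbances are small enough. Dividing by $\rho_k$ and letting $k\to\infty$ gives $1\le2c_P\lambda_P^N$. This is false for large $N$, which proves (15).

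With this $k$, let $\lambda:=2^{-1/k}$ and
$$\Gamma(t):=\lambda^t|\Delta x(0)|\oplus\max_{0\le\tau<t}\lambda^{t-\tau-1}d(\tau).$$
For $0\oplus(t-k)\le\tau<t$, both $\Gamma(\tau)$ and $d(\tau)$ are at most $2\Gamma(t)$. For $t<k$, (11) gives $|\Delta x(t)|\le2L^k\Gamma(t)$. Induction with (15) now yields $|\Delta x(t)|\le2(L^k\oplus k)\Gamma(t)$ for all $t$, which is (ii). ∎

### C. Universal sampling schemes

**Definition 5 (Nonresonance).** A sampling set $K$ is *nonresonant* if for every $q\ge1$ there is $N$ such that $S\cap J$ meets all residue classes modulo $q$, for every $S\in K$ and every interval $J\subset\mathbb I_{\ge0}$ of $N$ integers.

Equivalently, $\mathbb I$ is the only envelope of $K$. Indeed, any other periodic set misses a residue class, and if Definition 5 fails for $q$, then $\mathbb I\setminus q\mathbb I$ is an envelope.

Nonresonant schemes can be arbitrarily sparse. For irrational $\theta>1$, let $K(\theta)$ be generated by the gaps $\delta_i=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor$. Then $K_1=\{\lfloor k\theta\rfloor:k\ge1\}$, the other $K_i$ are shifted tails of $K_1$, and the sampling rate is $1/\theta$. An integer $t\ge1$ lies in $K_1$ exactly when the fractional part of $-t/\theta$ lies in $[0,1/\theta)$. Along a residue class modulo $q$, this fractional part follows the irrational rotation by $-q/\theta$. Every orbit of that rotation enters the interval within a uniformly bounded number of steps. Hence $K(\theta)$ is nonresonant.

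**Theorem 3.** For a sampling set $K$, the following are equivalent.

- (a) $K$ is nonresonant.
- (b) Every system satisfying Assumption 2 satisfies (5) weakly, for some $\gamma_h$ and $t^*$.
- (c) Every i-IOSS system satisfying Assumption 2 is weakly sample-based time-discounted i-IOSS.
- (d) Every exponentially i-IOSS system satisfying Assumption 2 is sample-based exponentially i-IOSS for small disturbances.
- (e) Every detectable linear system, with unconstrained states and disturbances, is sample-based exponentially i-IOSS.

*Proof.* *(a) implies (c) and (d).* The only envelope is $\mathbb I$, and i-IOSS implies weak i-IOSS. Apply Theorem 2.

*(a) implies (b).* We claim that there is $T$ with the following property: for all $S\in K$ and $t\ge T$, any disturbance-free pair on $[t-T,t]$ with $\Delta y=0$ on $S\cap[t-T,t)$ has $\Delta y(t)=0$. Otherwise, take a counterexample with data $S_k,t_k$ for each $T=k$, and shift it to a segment $z_k$ on $[-k,0]$. Pass to a subsequence along which the zero sets of $\Delta y^k$ converge to some $Z$ and the sets $(S_k-t_k)\cap\mathbb I_{<0}$ converge as well. The latter limit lies in $Z$, and $0\notin Z$. Lemma 2 with the data (14) gives an envelope that does not contain $0$, contradicting (a).

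Now take $\omega=|w_1|+|w_2|$. Let $\phi(s)$ be the supremum of $|\Delta y(t)|$ over all $S\in K$, $t\ge T$ and pairs with $d\le s$ on $[t-T,t)$. It is bounded and nondecreasing. There are only finitely many patterns $(S-t)\cap[-T,0)$, so compactness and the claim give $\phi(s)\to0$ as $s\to0$. Any $\mathcal K$-function above $\phi$ serves as $\gamma_h$, with $t^*=T$.

*(d) implies (e).* Let $f(x,w)=Ax+Bw$ and $h(x)=Cx$, and choose $G$ such that $A-GC$ is Schur. The identity
$$\Delta x(t+1)=(A-GC)\Delta x(t)+B\Delta w(t)+G\Delta y(t)$$
shows exponential i-IOSS. Apply (d) with closed unit balls as $\mathbb X$ and $\mathbb W$. The resulting bound is homogeneous, and every pair of solutions on $[0,t]$ can be scaled into its range of validity. Hence it holds globally.

*Each of (b), (c) and (e) implies (a).* Suppose Definition 5 fails for $q$. Apply (K2) at the first sample of a long offending interval. This gives, for every $N$, a set $S'\in K$ such that $S'\cap[0,N]$ misses a residue class modulo $q$. Consider the disturbance-free cyclic shift of coordinates on $\mathbb R^q$, or on its closed unit ball, with the first coordinate as output. This system is observable. Starting from a suitable coordinate vector, its output is $1$ on the missed class and $0$ elsewhere. Comparing with the zero solution gives $\bar d(N)=0$ and $|\Delta x(N)|=1$, and $|\Delta y|=1$ once in every $q$ steps. Since $N$ is arbitrary, (b), (c) and (e) all fail. ∎

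Thus the single schedule $\lfloor k\theta\rfloor$ serves the whole class, and it can be chosen without knowing the model, its dimension or its i-IOSS gains.

**Remark 2.** The weak property suffices for robust estimation, by the full information argument of [9]. Let Assumption 2 hold, let $\beta$ satisfy the weak form of (4), and let $\bar x$ be a prior and $\tilde y(\tau)$, $\tau\in S$, noisy measurements. Let $(\hat x,\hat w)$ minimize
$$\Phi(x,w):=\beta(2|x(0)-\bar x|,t)\oplus\max_{\tau<t}\beta(2|w(\tau)|,t-\tau-1)\oplus\max_{\tau\in S,\,\tau<t}\beta(2|h(x(\tau))-\tilde y(\tau)|,t-\tau-1)$$
over the compact set of solutions on $[0,t]$. Since $a+b\le2a\oplus2b$, the true solution $(x,w)$ satisfies
$$|\hat x(t)-x(t)|\le\Phi(\hat x,\hat w)\oplus\Phi(x,w)=\Phi(x,w).$$
This is a time-discounted bound in the prior error, the disturbances and the measurement noise.

### D. Necessity of the restrictions

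**Proposition 1.** Let $K=K(\theta)$ with irrational $\theta>2$.

1. Some polynomial, exponentially i-IOSS system satisfying Assumption 2 is not sample-based i-IOSS.
2. Some polynomial i-IOSS system satisfying Assumption 2 is not sample-based i-IOSS even for small disturbances.
3. Some disturbance-free, exponentially i-IOSS system with $C^\infty$ maps and compact $\mathbb X$ is not sample-based i-IOSS.

*Proof.* Each example has a scalar state component $z$. We compare two solutions that agree in all other components and in $w$, with $z_2\equiv0$ and $z_1(0)>0$ arbitrarily small. It suffices to make $z_1$ exceed a fixed level while $d\equiv0$ for $S=K_1$, since this contradicts (3). Note that $K_1$ contains no two consecutive instants. A superscript $+$ denotes the next value.

1) Take
$$u^+=w,\qquad z^+=z/2+uz,\qquad y=uz,$$
with $\mathbb X=[0,3]\times[-1,1]$ and $\mathbb W=[0,3]$. Since $\Delta u^+=\Delta w$ and $\Delta z^+=\Delta z/2+\Delta y$, the system is exponentially i-IOSS. Choose $u(0)$ and $w$ so that $u=0$ on $K_1$ and $u=3$ elsewhere. Then $d\equiv0$, and $z_1$ grows by a factor of at least $7/4$ every two steps. It exceeds $1/4$ before leaving $[-1,1]$.

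2) Take instead $z^+=z-z^3+uz$, with $\mathbb X=[0,1]\times[-\frac12,\frac12]$ and $\mathbb W=[0,1]$. From $|\Delta z|^2/4\le z_1^2+z_1z_2+z_2^2\le3/4$ we get
$$|\Delta z^+|\le|\Delta z|-\tfrac14|\Delta z|^3+|\Delta y|\le\big(|\Delta z|-\tfrac18|\Delta z|^3\big)\oplus\big(2|\Delta y|^{1/3}+|\Delta y|\big).$$
The map $s\mapsto s-s^3/8$ is increasing on $[0,1]$ and its iterates decrease to zero, so the system is i-IOSS. Given $\varepsilon\in(0,1]$, arrange $u=0$ on $K_1$ and $u=\varepsilon$ elsewhere. While $z_1\le\varepsilon/4$, it grows by a factor of at least $(1-\varepsilon/8)(1+7\varepsilon/8)>1$ every two steps. It therefore exceeds $\varepsilon/4$, and it is at most $1/2$ when this first happens.

3) Let $\xi\in\mathbb R^2$ rotate by the angle $-2\pi/\theta$ at each step, and take
$$z^+=z/2+\psi(\xi)z,\qquad y=(\xi,\psi(\xi)z),\qquad\mathbb X=\{|\xi|=1\}\times[-1,1].$$
Here $\psi:\mathbb R^2\to[0,3]$ is smooth, vanishes on the arc of angles $[0,2\pi/\theta]$, and equals $3$ on an arc longer than $\pi$. As in 1), the system is exponentially i-IOSS. For $\xi(0)=(1,0)$ we have $\psi(\xi(t))=0$ on $K_1$. By equidistribution, $\psi(\xi(t))=3$ with frequency greater than $1/2$. So $z_1$ again exceeds $1/4$ before leaving $[-1,1]$. ∎

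Hence "for small disturbances" cannot be removed from Theorem 3(d). In Theorem 3(c), "weakly" can be neither removed nor replaced by "for small disturbances". In both, analyticity cannot be replaced by smoothness.

## V. Example

Consider a sinusoid with unknown amplitude, phase and frequency:
$$\xi^+=\begin{pmatrix}\cos\nu&-\sin\nu\\ \sin\nu&\cos\nu\end{pmatrix}\xi+w_\xi,\qquad\nu^+=\nu+w_\nu,\qquad y=\begin{pmatrix}1&0\end{pmatrix}\xi.$$
Let $\mathbb X=\{1\le|\xi|\le2\}\times[1,2]$, and let $\mathbb W$ be a small closed ball around zero. Assumption 2 holds with $U=\mathbb R^3$.

Without disturbances, four consecutive outputs determine the initial state through
$$\cos\nu=\frac{y(1)\big(y(0)+y(2)\big)+y(2)\big(y(1)+y(3)\big)}{2\big(y(1)^2+y(2)^2\big)},\qquad\xi(0)=\Big(y(0),\ \frac{y(0)\cos\nu-y(1)}{\sin\nu}\Big).$$
The denominators do not vanish on $\mathbb X$, so the map from $x(0)$ to these outputs has a Lipschitz inverse. Small disturbances perturb this map by a map with small Lipschitz constant. For sufficiently small $\mathbb W$, it follows that $|\Delta x(t)|$ is bounded by a constant times the largest of the last four values of $|\Delta w|\oplus|\Delta y|$, for $t\ge4$. Together with (11), this gives exponential i-IOSS.

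Uniform sampling fails for every period $p\ge2$. There is always $\nu\in[1,2]$ such that $p\nu$ is a multiple of $\pi$: take $\nu=\pi/p$ for $p=2,3$, and note that $[p,2p]$ is longer than $\pi$ for $p\ge4$. The undisturbed solutions with this frequency and $\xi(0)=(0,\pm1)$ stay at distance $2$, while both have zero output at every sample.

The repeating gaps $4,3,5$, used for a different model in [1], fail too. The outputs
$$\cos\tfrac{\pi t}{3}-\sqrt3\sin\tfrac{\pi t}{3}\qquad\text{and}\qquad\cos\tfrac{\pi t}{2}+\sin\tfrac{\pi t}{2}$$
come from undisturbed solutions in $\mathbb X$ with different frequencies, and they agree whenever $t\equiv0,4,7\pmod{12}$.

In contrast, take $K(\theta)$ with $\theta=1000+\sqrt2$, whose gaps are $1001$ and $1002$. By Theorem 3, the system is weakly sample-based time-discounted i-IOSS, and it is sample-based exponentially i-IOSS for small disturbances.

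## VI. Conclusion

Under sampling with bounded gaps, sample-based i-IOSS and its time-discounted version are the same property. For $\mathcal K$-continuous outputs, it is equivalent to i-IOSS together with (10). For analytic systems on compact sets, its weak form and its exponential small-disturbance form are determined by the periodic envelopes of the scheme. The schemes that serve all such systems are exactly the nonresonant ones.

The proofs in Section IV rely on compactness and give no numerical values for the gains, window lengths or admissible disturbance size. Explicit estimates, for instance for polynomial systems in terms of their coefficients and the Diophantine properties of $\theta$, would be useful for tuning moving horizon estimators.
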